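# Technical Note—How Many Samples Make an Appointment Schedule Stationary?

Claude

*Autonomous unpublished manuscript*

Begen, Levi, and Queyranne (2012) analyze the sample average approximation (SAA) of the appointment scheduling problem through one property: the true expected cost has a small subgradient at the SAA solution. We determine how many samples this property requires. Let the number $n$ of jobs be large, let the overage cost rate be $1$, and let the underage cost rate be $u\in[2,n]$. We ask for subgradient tolerance $\gamma\le\min\{1/100,(u-1)/n\}$ with probability $1-1/n$, for every joint distribution of the durations. Up to logarithmic factors, SAA needs $n/\gamma^2+n^2/\gamma$ samples, whereas the best method needs $n/\gamma^2$. Thus, for $u=n$ and fixed $\gamma$, SAA is suboptimal by a factor of nearly $n$. The optimal rate is attained by solving $O(\log n)$ penalized SAA problems. Both upper bounds extend to all positive α-monotone cost rates and do not depend on the distribution or on the largest duration.

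*Subject classifications:* appointment scheduling; sample average approximation; subgradients; sample complexity; lower bounds.

## 1. Introduction

We study the sampling-based appointment scheduling problem of Begen, Levi, and Queyranne (2012), hereafter BLQ. Their analysis has two steps. Their Lemma 7 states that, with enough samples, the true objective has a small subgradient at the empirical optimum. Their Lemma 13 turns this subgradient into a cost guarantee. We show how far the first step can be improved, both for the empirical optimum and for arbitrary methods.

### 1.1. Appointment Scheduling Problem (ASP)

One processor handles jobs $1,\ldots,n$ in this order, followed by a dummy job $n+1$. The scheduler announces appointment times $A_1=0,A_2,\ldots,A_{n+1}$ before the durations $\mathbf p=(p_1,\ldots,p_n)$ are known. Durations are bounded nonnegative integers and may be correlated. A job starts once its appointment time has come and its predecessor has finished. If job $i$ finishes at time $C_i$, it incurs the cost
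$$o_i(C_i-A_{i+1})^++u_i(A_{i+1}-C_i)^+ .$$
The overage rate $o_i$ prices waiting, and the underage rate $u_i$ prices idle time. The objective $F$ is the expected total cost.

### 1.2. Stationary Schedules from Samples

The distribution of $\mathbf p$ is unknown, and $N$ independent duration vectors are observed. An *SAA solution* minimizes the average cost over these vectors.

Informally, a schedule is $\gamma$-stationary if no rescheduling saves more than $\gamma$ minutes' worth of waiting cost per minute by which appointments are moved (Definition 1). This is the multijob counterpart of an accurate newsvendor quantile. It controls each appointment separately, which a bound on total cost does not.

At a schedule fixed in advance, each subgradient component is a mean and is easy to estimate. The SAA solution, however, depends on the sample. We show that this dependence has a polynomial price, and that a different method avoids it.

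The rest of this section reviews the literature and lists our contributions. In §2 we set up the tools, in §3 we present the results, and in §4 we conclude. All proofs are in the appendix.

### 1.3. Brief Literature Review

Begen and Queyranne (2011) solve the ASP for known distributions under a cost condition called α-monotonicity, and Begen (2010) characterizes its subdifferential. The use of small subgradients as certificates comes from the inventory analysis of Levi et al. (2007). Cheung and Simchi-Levi (2019) give a two-distribution lower bound for the newsvendor problem, and our Theorem 5 uses the same testing argument.

For general convex losses, Tian and Royset (2025) show that empirical subdifferentials need not converge uniformly. Areces et al. (2026a, b) study how to find points with a small true subgradient nonetheless. A guarantee expressed through a Lipschitz constant $L$ alone requires order $L^2/\gamma^2$ samples, and $L$ is of order $n$ for the costs we consider.

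For smooth objectives, Allen-Zhu (2018) and Foster et al. (2019) solve a sequence of regularized problems, each centered at earlier solutions. We borrow this outline. Their number of rounds depends on the smoothness constant. Ours depends only on $n$, because we measure progress by the number of coordinates that move.

Feldman (2016) shows that SAA can be suboptimal for the objective value in general convex problems. Carmon et al. (2024) obtain the rate $d/\epsilon+1/\epsilon^2$, up to logarithms, in dimension $d$. Our SAA rate has a similar shape, but it concerns subgradients in one fixed scheduling model. Hsu et al. (2016) study a related question for market-clearing prices by uniform convergence (see Remark 14).

### 1.4. Our Contributions

We state the bounds here for $o_i=1$ and $u_i=u\in[2,n]$, with $n$ large and $\gamma\le\min\{1/100,(u-1)/n\}$. We suppress logarithmic factors. For these costs, Lemma 7 of BLQ asks for order $n^2u^2/\gamma^2$ samples.

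1. We construct an example, with correlated durations in $\{1,\ldots,9\}$, on which SAA fails with order $n^2/\gamma$ samples. The failure probability is at least a constant times $\sqrt\gamma$. The SAA solution is unique, so no tie-breaking rule helps.
2. We prove that order $n/\gamma^2+n^2/\gamma$ samples make every SAA solution $\gamma$-stationary with high probability.
3. We give a polynomial-time method that needs only order $n/\gamma^2$ samples, and we prove that every method needs this many.

## 2. Preliminaries

Let $V=\{0,\ldots,n\}$. For $k,j\in V$, put
$$a_k=A_{k+1},\qquad Z_k=a_k-(p_1+\cdots+p_k),\qquad M_j=\max_{k\le j}Z_k .$$
Job $j+1$ waits for $M_j-Z_j$, and the idle time before it is $M_j-M_{j-1}$. The cost of $a$ given $\mathbf p$ is therefore
$$
F(a\mid\mathbf p)=\sum_{j=1}^n\bigl[o_j(M_j-Z_j)+u_j(M_j-M_{j-1})\bigr]=\sum_{j=1}^n w_jM_j-\sum_{k=0}^n c_kZ_k. \tag{1}
$$
Here $w_j=o_j+u_j-u_{j+1}$ with $u_{n+1}=0$, $c_0=u_1$, and $c_k=o_k$ for $k\ge1$. Adding a constant to all $a_k$ does not change (1). We therefore let $a_0$ vary and subtract it at the end.

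We assume throughout that all rates are positive and all $w_j\ge0$, so that $F$ is convex. Positive α-monotone rates satisfy this. Indeed, α-monotonicity means that $u_j+\alpha_j$ is nonincreasing for some $\alpha_j\in[0,o_j]$, which gives $u_{j+1}\le u_j+o_j$. Write
$$W=\sum_j w_j=\sum_k c_k,\qquad c_{\min}=\min_k c_k,\qquad K=W/c_{\min}\ge n+1,$$
and $c(T)=\sum_{k\in T}c_k$. By *uniform costs* we mean $o_i=1$ and $u_i=u\ge1$. In that case $w_j=1$ for $j<n$, $w_n=1+u$, and $K=W=n+u$.

Let $I_j=I_j(a,\mathbf p)$ be the set of indices attaining $M_j$. An *assignment* divides the weight $w_j$ of each term $j$, in each scenario, among the members of $I_j$. The *load* of $k$ is the weight it receives. By (1), $\partial F(a)$ consists of the vectors $d-c$, where $d$ is the expected load vector of an assignment. This restates the characterization of Begen (2010).

**Definition 1.** Let $0<\gamma<1$. A schedule $a$ is *$\gamma$-stationary* if some $g\in\partial F(a)$ satisfies $|g_k|\le\gamma c_k$ for all $k\in V$. Equivalently, $F(b)\ge F(a)-\gamma\sum_k c_k|b_k-a_k|$ for all $b$.

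For uniform costs, this asks that $|g_k|\le\gamma$ for $k\ge1$. Our lower bounds do not use the condition at $k=0$.

The first lemma lets us work with sets instead of assignments. For $T\subseteq V$, define
$$d_a^+(T)=\sum_j w_j\operatorname{Prob}\{I_j\cap T\ne\emptyset\},\qquad d_a^-(T)=\sum_j w_j\operatorname{Prob}\{I_j\subseteq T\}.$$

**Lemma 2.** *The directional derivatives of $F$ at $a$ along $\mathbf 1_T$ and $-\mathbf 1_T$ are $d_a^+(T)-c(T)$ and $c(T)-d_a^-(T)$. The schedule $a$ is $\gamma$-stationary if and only if, for all $T\subseteq V$,*
$$d_a^+(T)\ge(1-\gamma)c(T)\qquad\text{and}\qquad d_a^-(T)\le(1+\gamma)c(T).$$

In particular, stationary schedules are nondecreasing, because $a_k<a_{k-1}$ gives $d_a^+(\{k\})=0$. The next lemma is a sharper form of Lemma 13 of BLQ.

**Lemma 3.** *Let $\kappa=\max\{1,\max_i(o_i+\cdots+o_n)/u_i\}$ and $0<\epsilon\le1$. If $a$ is $\epsilon/(3\kappa)$-stationary, then $F(a)\le(1+\epsilon)\min F$.*

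For uniform costs with $2\le u\le n$, the tolerance in Lemma 3 is $\epsilon u/(3n)$, which is below $(u-1)/n$.

We also need a relative deviation bound of a standard type (see Haussler 1992). A hat denotes an empirical quantity.

**Lemma 4.** *Let $\mathcal H$ be a class of functions into $[0,W]$ that has at most $\Pi$ distinct restrictions to any $2N$ points. Let $0<\eta\le1$. With probability at least $1-\delta$, for all $h\in\mathcal H$, each of $\mathrm Eh$ and $\hat{\mathrm E}h$ is at most $1+\eta$ times the other plus $3W\ln(2\Pi/\delta)/(\eta N)$.*

To bound $\Pi$, we use the fact that $H$ affine functions on $\mathbb R^m$ have at most $(2H+1)^m$ sign patterns.

## 3. Sampling Bounds

We first prove a lower bound for every method (Theorem 5) and a further lower bound for SAA (Theorem 6). Two structural lemmas then lead to the upper bound for SAA (Theorem 10). Next we present the multiround method (Theorem 11). We end by combining these results in Theorem 12. The symbols $C$ and $C_0$ denote sufficiently large absolute constants.

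In both lower bounds we describe a scenario by integers $X_0=0,X_1,\ldots,X_n$, with durations
$$p_k=5+X_{k-1}-X_k .$$
We measure $a_k$ from the nominal time $5k$, so that $Z_k=a_k+X_k$.

**Theorem 5 (Lower Bound for Every Method).** *Consider uniform costs with $n\ge2$ and $0<\gamma\le\min\{1/4,(u-1)/n\}$. Suppose a possibly randomized method returns a $\gamma$-stationary schedule with probability at least $1-\delta$ for every distribution on $\{4,5,6\}^n$. Then*
$$N\ge\frac{n+u}{32\gamma^2}\ln\frac1{4\delta}.$$

**Theorem 6 (Lower Bound for SAA).** *Consider uniform costs with $n\ge C_0$ and $1\le u\le n$. Let $0<\gamma\le1/100$ and $C_0n/\gamma\le N\le n^2/(C_0\gamma)$. There is a distribution on $\{1,\ldots,9\}^n$ for which the following holds with probability at least*
$$\min\{1,n/\sqrt N\}/C_0\ \ge\ \sqrt\gamma/C_0 .$$
*The SAA solution with $a_0=0$ is unique, and every true subgradient at it has $g_1<-\gamma$.*

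The distribution is as follows. Let $m=\lfloor n/100\rfloor$ and $\pi=1/3-n/(24N)$. Divide $\{1,\ldots,n\}$ into the blocks $\{3i+1,3i+2,3i+3\}$ for $0\le i\le m$ and the tail $J=\{3m+4,\ldots,n\}$.

| Scenario | Probability | Offsets |
|---|---|---|
| Stair | $\pi-\gamma$ | $(2,-2,-2)$ on block $0$; $(2i,2i-2,2i-2)$ on block $i\ge1$; $2m+2$ on $J$ |
| Low stair | $\gamma$ | As for the stair, but $X_1=0$ |
| Spike $i$, for $1\le i\le m$ | $20\gamma/(mK)$ | $X_1=4$, $X_{3i+1}=3$, all others $0$ |
| Flat | The remainder | $X=0$ |

**Remark 7.** In spike $i$, indices $1$ and $3i+1$ compete to start a busy period that lasts for the rest of the day. SAA lowers $a_{3i+1}$ exactly when it has observed spike $i$. Index $1$ therefore receives most of the load of every observed spike, but little of the load of the unobserved ones. Most spikes are unobserved, so SAA overestimates the cost of postponing $a_1$.

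For the upper bound on SAA, we first remove ties. This perturbation is used only in the analysis. Attach to each observation independent variables $\xi_0,\ldots,\xi_n$, uniform on $(0,1/(n+1))$. Write $z=(\mathbf p,\xi)$ and replace $Z_k$ by $Z_k+\xi_k$ in (1). Let $\tau_j(a,z)$ be the smallest maximizer in term $j$, and set
$$L_k(a,z)=\sum_j w_j\mathbf 1\{\tau_j(a,z)=k\},\qquad L=(L_k)_{k\in V}.$$
The next lemma bounds the gross change of load at one index by the net changes at all indices.

**Lemma 8.** *For all $a,b,k$ and all observations $z_1,\ldots,z_N$,*
$$\sum_s|L_k(a,z_s)-L_k(b,z_s)|\le\Bigl\|\sum_s\bigl(L(a,z_s)-L(b,z_s)\bigr)\Bigr\|_1 .$$

Let $t_s(a)$ be $n+1$ minus the number of distinct values among the $Z_k+\xi_k$ in observation $s$. Call a sample *generic* if $\sum_s t_s(a)\le n$ for all $a$. Let $a^{(s)}$ minimize the perturbed empirical cost with observation $s$ left out.

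**Lemma 9.** *The sample is generic almost surely. For a generic sample with $N\ge2$ and every $k$,*
$$\Bigl|\sum_sL_k(a^{(s)},z_s)-Nc_k\Bigr|\le2nW .$$

Lemma 9 controls a leave-one-out estimate of the true load. Lemma 8 implies that the true load changes slowly when observations are replaced. Together they give concentration.

**Theorem 10 (Upper Bound for SAA).** *Let $0<\gamma,\delta<1$. If*
$$N\ge CK\Bigl(\frac1{\gamma^2}+\frac n\gamma\Bigr)\ln\frac K{\gamma\delta},$$
*then, with probability at least $1-\delta$, every SAA solution is $\gamma$-stationary.*

We now remove the term $n/\gamma$. Set
$$R=\lfloor\log_2(n+1)\rfloor+2,\qquad\theta=\frac\gamma{14R},\qquad\lambda_r=14(r-1)\theta .$$
Split the sample into $R$ batches of size $B=\lfloor N/R\rfloor$, and let $\hat F_r$ be the unperturbed empirical cost of batch $r$. Starting from $a^0=0$, compute
$$
a^r\in\arg\min_a\Bigl\{\hat F_r(a)+\lambda_r\sum_{k\in V}c_k|a_k-a_k^{r-1}|\Bigr\},\qquad r=1,\ldots,R. \tag{2}
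$$
Round 1 is ordinary SAA. A round that moves few appointments can overfit only slightly, and the next round can repair the error by moving still fewer. The proof shows that round $r$ moves at most $(n+1)/2^{r-1}$ appointments.

**Theorem 11 (Multiround Method).** *Let $0<\gamma,\delta<1$. If*
$$N\ge\frac{CK}{\gamma^2}\,\ln^3(n+1)\,\ln\frac K{\gamma\delta},$$
*then $a^R$ is $\gamma$-stationary with probability at least $1-\delta$. Integer minimizers in (2) can be computed in polynomial time.*

Let $N_{\rm SAA}$ be the least sample size from which on, for every distribution, all SAA solutions are $\gamma$-stationary with probability at least $1-\delta$. Let $N_{\rm opt}$ be the least sample size at which some method has this guarantee. A tilde hides powers of $\ln(n/(\gamma\delta))$. Our main result follows.

**Theorem 12.** *Consider uniform costs with $n$ sufficiently large and $2\le u\le n$. Let $0<\gamma\le\min\{1/100,(u-1)/n\}$ and $0<\delta<\sqrt{\max\{\gamma,1/n\}}/C_0$. In particular, $\delta=1/n$ is allowed. Then*
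$$N_{\rm SAA}=\tilde\Theta\Bigl(\frac n{\gamma^2}+\frac{n^2}\gamma\Bigr)\qquad\text{and}\qquad N_{\rm opt}=\tilde\Theta\Bigl(\frac n{\gamma^2}\Bigr).$$

**Remark 13.** Lemma 3 converts our upper bounds into $(1+\epsilon)$-guarantees. With all rates equal to one, SAA needs $\tilde O(n^3/\epsilon^2)$ samples, against $\tilde O(n^6/\epsilon^2)$ in Theorem 14 of BLQ. For uniform costs with $u=n$, the multiround method needs $\tilde O(n/\epsilon^2)$, against $\tilde O(n^8/\epsilon^2)$. We do not claim that these corollaries are optimal for relative cost. Our lower bounds concern stationarity.

**Remark 14.** The statistical part of Theorem 11 uses only that the cost is a weighted sum of maxima minus a linear function and is bounded below. It therefore applies to $\max_k(a_k+X_k)-\sum_kc_ka_k$ with real $X$, $c>0$, and $\sum_kc_k=1$. Here a buyer with values $X_k$ picks one good at prices $-a_k$, which are unrestricted in sign, and $c_k$ is the supply share of good $k$. With suitable tie-breaking, the method matches every good's expected demand to its supply within a factor $1\pm\gamma$. It needs $Nc_{\min}$ to be of order $\gamma^{-2}$ times logarithms. The corresponding supply requirement in Hsu et al. (2016) is linear in the number of goods. Their result concerns the sample's own equilibrium prices and covers more general valuations.

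## 4. Conclusion

For the costs, tolerances, and confidence levels of Theorem 12, we determined up to logarithms how many samples yield a small true subgradient. SAA is optimal when $\gamma\le1/n$ and loses a factor of about $n\gamma$ otherwise. The loss comes from many appointments adapting to rare observed days, and $O(\log n)$ penalized rounds remove it. Our lower bounds use correlated durations. We leave open whether SAA is also suboptimal for independent durations, and which logarithmic factors are necessary.

## Appendix. Proofs

Because $\mathbf p$ has finite support, the sets and selections below can be taken to be semialgebraic, and hence measurable.

### Proof of Lemma 2

Along $\mathbf 1_T$, the maximum $M_j$ rises at unit rate if $I_j$ meets $T$ and is locally constant otherwise. Along $-\mathbf 1_T$, it falls at unit rate if $I_j\subseteq T$ and is locally constant otherwise. This gives the derivatives.

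Create a source with supply $w_j\operatorname{Prob}\{I_j=I\}$ for each pair $(j,I)$, and join it to the members of $I$. Stationarity means that all supply can be shipped so that each $k$ receives an amount in $[l_k,h_k]=[(1-\gamma)c_k,(1+\gamma)c_k]$. By the circulation theorem of Hoffman (1960), this is possible exactly when two conditions hold for every $T$. The sources adjacent to $T$ must supply at least $l(T)$, and the sources adjacent only to $T$ must supply at most $h(T)$. These are the stated inequalities. ∎

### Proof of Lemma 3

Take $g$ as in Definition 1. Because $\sum_kg_k=0$ and $M_0=Z_0$,
$$g\cdot Z=\sum_{i=1}^n\Bigl(\sum_{k\ge i}g_k\Bigr)(M_i-M_{i-1})-\sum_{k=1}^ng_k(M_k-Z_k)$$
for every schedule $b$ and every scenario. Comparing with (1) gives $|g\cdot Z|\le(\epsilon/3)F(b\mid\mathbf p)$. For an optimal $a^*$, it follows that
$$F(a)-F(a^*)\le g\cdot(a-a^*)=\mathrm E\bigl[g\cdot Z(a)-g\cdot Z(a^*)\bigr]\le\tfrac\epsilon3\bigl(F(a)+F(a^*)\bigr).$$
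Finally, $(3+\epsilon)/(3-\epsilon)\le1+\epsilon$. ∎

### Proof of Lemma 4

We use symmetrization with an offset, as in Liang et al. (2015). Scale so that $W=1$, and let $t=\eta/3$. Let $x_s$ and $x'_s$ be the values of $h$ on the sample and on an independent copy. Let $\sigma_s$ be independent uniform signs. For either choice of $\pm$, Jensen's inequality and symmetry give
$$\mathrm E\exp\Bigl\{2tN\sup_h\bigl[\pm(\mathrm Eh-\hat{\mathrm E}h)-t(\mathrm Eh+\hat{\mathrm E}h)\bigr]\Bigr\}\le\mathrm E\sup_h\prod_se^{2t\sigma_s(x_s'-x_s)-2t^2(x_s+x_s')}.$$
Each factor has mean at most one over $\sigma_s$, because $\cosh y\le e^{y^2/2}$ and $(x_s'-x_s)^2\le x_s+x_s'$. The right side is thus at most $\Pi$. By Markov's inequality, with probability at least $1-\delta$, all $h$ satisfy
$$|\mathrm Eh-\hat{\mathrm E}h|\le t(\mathrm Eh+\hat{\mathrm E}h)+\frac{\ln(2\Pi/\delta)}{2tN}.$$
Rearrange, using $(1+t)/(1-t)\le1+\eta$ and $1/(2t(1-t))\le3/\eta$. ∎

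### Proof of Theorem 5

Let $X_k=0$ for $k\ne1$. On a *rare* day $X_1=0$, and on an *ordinary* day $X_1=-1$. Consider the two distributions in which rare days have probability $q_\pm=(1\pm2\gamma)/K$. Suppose that $a$ is $\gamma$-stationary for both.

Under $q_-$, we have $d_a^+(\{1\})\ge1-\gamma>q_-K$. So index $1$ is a maximizer of some term on an ordinary day, and $a_1-1\ge a_0$.

Under $q_+$, we have $d_a^-(\{1\})\le1+\gamma<q_+K$. So on a rare day, index $1$ is not the sole maximizer of every term. Because $a_1>a_0$, there is a smallest $i\ge2$ with $a_i\ge a_1$.

On an ordinary day, $Z_i$ exceeds all earlier $Z_k$. Hence $I_j\subseteq T=\{i,\ldots,n\}$ for $j\ge i$. Under $q_-$, this gives
$$d_a^-(T)\ge(1-q_-)(|T|+u)>|T|+u-1\ge(1+\gamma)|T|,$$
which contradicts Lemma 2.

The method therefore distinguishes the two distributions with both error probabilities at most $\delta$. The Kullback–Leibler divergence of one observation is at most $(q_+-q_-)^2/(q_+(1-q_+))\le32\gamma^2/K$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (the Bretagnolle–Huber inequality; see Tsybakov 2009). Thus $2\delta\ge\frac12e^{-32N\gamma^2/K}$. ∎

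### Proof of Theorem 6

Consecutive offsets differ by at most $4$, so all durations lie in $\{1,\ldots,9\}$.

*Step 1: The sample.* Let $N_S$ count stairs of both kinds, $N_L$ low stairs, $N_P$ spikes, and $N_F$ flat days. Put $f=N-3N_S$. Consider the event
$$
0<f<n/4,\qquad N_L\le2\gamma N,\qquad10\gamma N\le KN_P\le30\gamma N. \tag{3}
$$
The first condition says that $|N_S-\pi N|<n/24$. The standard deviation of $N_S$ is of order $\sqrt N$, and the Berry–Esseen error is $O(1/\sqrt N)$. For large $n$, this condition therefore has probability at least a constant times $\min\{1,n/\sqrt N\}$.

Condition on such a value of $N_S$. Then $N_L$ and $N_P$ are binomial, with means within one percent of $\gamma N$ and $20\gamma N/K$. Both means exceed $C_0$. By Chebyshev's inequality, the other two conditions hold with conditional probability at least $1/2$. So (3) has the probability claimed.

Assume (3) from now on. Let $r$ be the number of distinct spikes observed. Then $r\le N_P\le30n/C_0\le m/20$. Also $f\le\gamma N$ and $N_S<N/3$.

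*Step 2: A candidate schedule.* Let $a_1=-2$, let $a_{3i+1}=-1$ if spike $i$ was observed, and let $a_k=0$ otherwise. Put $Q=\{k:a_k=0\}$. The maximizers at $a$ are as follows.

- On a flat day, $I_j=Q\cap\{0,\ldots,j\}$.
- For $j$ in block $0$, $I_j=\{0,1\}$ on a stair and $I_j=\{0\}$ on a low stair.
- On both kinds of stair, $I_j=\{3i+1\}$ for $j$ in block $i\ge1$, and $I_j=J\cap\{0,\ldots,j\}$ for $j\in J$.
- On spike $i$, $I_j=\{1\}$ for $j\le3i$. For $j>3i$, $I_j=\{1,3i+1\}$ if the spike was observed, and $I_j=\{3i+1\}$ otherwise.

*Step 3: An assignment for the nonflat observations.* For each observed spike $i$, choose one occurrence. Give the fraction $f/(K-3i)\in(0,1)$ of each of its terms $j>3i$ to index $3i+1$, which thus receives $f$. Give all other spike weight to index $1$.

On stairs of both kinds, give the terms of block $i\ge1$ to $3i+1$. Give one unit of each term $j\in J$ to $j$, and spread the extra weight $u$ of term $n$ evenly over $J$.

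Index $1$ still needs $y=N-KN_P+fr$ to reach load $N$. We have $y>0$ by (3). We also have $y<3(N_S-N_L)$, because
$$KN_P-fr\ge\tfrac34KN_P\ge7.5\gamma N>f+3N_L .$$
On the stairs that are not low, give the fraction $y/(3(N_S-N_L))\in(0,1)$ of each term of block $0$ to index $1$. Give the remaining block-$0$ weight of both kinds of stair to index $0$.

Let $\ell_k$ be the resulting total load and $\sigma_k=Nc_k-\ell_k$. By construction, $\sigma_k=0$ for $k\notin Q$. For $k\in Q$ we have $\sigma_k>0$, as the following list shows.

- Index $0$ has load $3N_S-y\le KN_P\le0.3N$.
- The index $3i+1$ of an unobserved spike has load $N-f$.
- The second and third indices of each block have load zero.
- Each tail index has load $N_S(1+u/|J|)<N$, because $|J|\ge n/2$.

For $1\le i\le n$, let $\chi_i$ be the total weight that terms $j\ge i$ assign to indices below $i$. Spikes contribute at most $0.3N$. Stairs contribute at most $0.3N$ for $i=1$, at most $2N_S$ for the other $i\notin J$, and at most $uN_S$ for $i\in J$. Hence $\chi_i<uN$.

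*Step 4: Optimality and uniqueness.* Let $v\in\mathbb R^V$ and $\bar v_j=\max\{v_k:k\in Q,\ k\le j\}$. When $a$ is replaced by $a+v$, each $M_j$ changes by at least $v_k$ for every $k\in I_j$. Therefore
$$
\begin{aligned}
N\bigl[\hat F(a+v)-\hat F(a)\bigr]&\ge N_F\sum_jw_j\bar v_j-\sum_k\sigma_kv_k\\
&=\sum_{k\in Q}\sigma_k(\bar v_k-v_k)+\sum_{i=1}^n(uN-\chi_i)(\bar v_i-\bar v_{i-1}).
\end{aligned}
$$
The equality is summation by parts. It uses $\sum_k\sigma_k=N_FW$ and $\sum_{j\ge i}(N_Fw_j-\sigma_j)=uN-\chi_i$. All summands in the last line are nonnegative, so $a$ is optimal.

If $a+v$ is also optimal, the last line vanishes, so $v$ is constant on $Q$. Equality in the first line forces $v_k=v_l$ whenever a term gives positive weight to both $k$ and $l$. Thus $v_1=v_0$, and $v_{3i+1}=v_1$ for each observed spike. So $v$ is constant, and $a$ is the unique SAA solution with $a_0=0$.

*Step 5: The true subgradients.* By Step 2,
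$$d_a^+(\{1\})\le3(\pi-\gamma)+\frac{20\gamma}K\Bigl(\frac rmK+3m\Bigr)\le1-3\gamma+20\gamma(0.05+0.03)<1-\gamma .$$
Every $g\in\partial F(a)$ has $g_1\le d_a^+(\{1\})-1<-\gamma$. ∎

### Proof of Lemma 8

Let $v=b-a$. If $\tau_j(a,z)=l$ and $\tau_j(b,z)=l'\ne l$, then $v_{l'}>v_l$. The inequality is strict because ties are broken by a fixed rule.

So, in passing from $a$ to $b$, no weight leaves the set $\{l:v_l\ge v_k\}$, and all weight entering $k$ comes from outside this set. The weight entering $k$ is therefore at most the net gain of the set. Net changes sum to zero, so this gain is at most half of the norm in the statement. The same bound holds for the weight leaving $k$, by considering $\{l:v_l\le v_k\}$. Add the two bounds. ∎

### Proof of Lemma 9

The first claim is an acyclicity argument like that of Hsu et al. (2016). For each observation $s$, choose a spanning forest of its equalities, with $t_s(a)$ edges on $V$. If there are more than $n$ edges in total, their union contains a simple cycle that uses at least two observations. Summing the equalities around the cycle cancels $a$. What remains is a nontrivial linear equation in the $\xi$ variables with integer data. The countably many such equations all fail almost surely.

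Now fix a generic sample. Let $\ell_l^+(a)$ be the total weight, over all $N$ observations, of the terms in which $l$ is a maximizer. Let $\ell_l^-(a)$ be the weight of those in which it is the only maximizer. Genericity gives, for every $a$,
$$\sum_l\ell_l^+(a)\le(N+n)W,\qquad\sum_l\ell_l^-(a)\ge(N-n)W .$$
Optimality of $a^{(s)}$ gives
$$\ell_l^+(a^{(s)})\ge(N-1)c_l,\qquad\ell_l^-(a^{(s)})\le(N-1)c_l+W .$$

Shift each $a^{(s)}$ so that $a_k^{(s)}=0$. Let $b$ and $b'$ be the coordinatewise minimum and maximum of these vectors. For each $l$, the vector $b$ agrees with some $a^{(s)}$ in coordinate $l$ and is no larger elsewhere. Hence $\ell_l^+(b)\ge(N-1)c_l$. Likewise, $\ell_l^-(b')\le(N-1)c_l+W$. Summing over $l\ne k$ gives
$$\ell_k^+(b)\le(N-1)c_k+(n+1)W,\qquad\ell_k^-(b')\ge(N-1)c_k+W-2nW .$$
Because $b_k=b'_k=0$, the sum $\sum_sL_k(a^{(s)},z_s)$ lies between $\ell_k^-(b')$ and $\ell_k^+(b)$. The claim follows from $c_k\le W$. ∎

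### Proof of Theorem 10

Put $\eta=\gamma/5$ and $d_k(a)=\mathrm EL_k(a,z)$. The hypothesis gives $nW/N\le\eta c_{\min}/64$. For a sample $S=(z_1,\ldots,z_N)$, let $a(S)$ minimize the perturbed empirical cost. Choose each $a^{(s)}$ as a function of the other observations only.

*Step 1: Good samples.* Consider, for all $a,b,k$, the functions
$$h(z)=|L_k(a,z)-L_k(b,z)|\quad\text{and}\quad h(z)=W\,\mathbf 1\{\tau_j(a,z)\notin I_j(b,\mathbf p)\text{ for some }j\}.$$
On $2N$ points, they are determined by $k$ and the signs of $O(n^2N)$ affine functions of $(a,b)$. So $\ln\Pi=O(n\ln(nN))$. Call $S$ *good* if it is generic and all these functions satisfy
$$
\mathrm Eh\le2\hat{\mathrm E}h+\eta c_{\min}/4. \tag{4}
$$
By Lemma 4 and the hypothesis on $N$, the sample is good with probability at least $1-\delta/2$.

*Step 2: Nearby samples have similar true loads.* Call $a$ *balanced for $S$* if $\|\sum_sL(a,z_s)-Nc\|_1\le4nW$. For generic $S$, the vector $a(S)$ and all $a^{(s)}$ are balanced. Indeed, each has an assignment with average load exactly $c$ on its own observations. This assignment differs from $L$ on at most $n$ observations, and an omitted observation adds at most $2W$ to the norm.

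Let $q=\eta N/(8K)$. Suppose that $S$ is good and that $S'$ differs from $S$ in at most $q$ observations. Let $a$ be balanced for $S$ and $b$ be balanced for $S'$. On $S$, the norm in Lemma 8 is at most $8nW+2qW$. By (4),
$$
|d_k(a)-d_k(b)|\le\frac{16nW+4qW}N+\frac{\eta c_{\min}}4\le\eta c_{\min}. \tag{5}
$$

*Step 3: Concentration.* Fix $k$. Let $\mathcal B$ be the set of good samples with $d_k(a(S))>(1+4\eta)c_k$, and assume it is nonempty. Define
$$\phi(S)=e^{-\eta\operatorname{dist}(S,\mathcal B)},\qquad Y=\frac1N\sum_sL_k(a^{(s)},z_s),\qquad D=\frac1N\sum_sd_k(a^{(s)}),$$
where dist is the Hamming distance. Such slowly varying weights are familiar from stability arguments in adaptive data analysis (Bassily et al. 2016).

Given all observations but $z_s$, the weight $\phi$ varies by a factor of at most $e^\eta$, and the nonnegative variable $L_k(a^{(s)},z_s)$ has mean $d_k(a^{(s)})$. Hence
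$$e^{-\eta}\mathrm E[Y\phi]\le\mathrm E[D\phi]\le e^\eta\mathrm E[Y\phi].$$
Lemma 9 gives $|Y-c_k|\le\eta c_k/32$ almost surely, so
$$
(1-2\eta)c_k\mathrm E\phi\le\mathrm E[D\phi]\le(1+2\eta)c_k\mathrm E\phi. \tag{6}
$$

By (5), $D\ge(1+3\eta)c_k$ on every generic sample within distance $q$ of $\mathcal B$. Farther away, $\phi\le e^{-\eta q}$. Because $\phi=1$ on $\mathcal B$,
$$0\ge\mathrm E\bigl[(D-(1+2\eta)c_k)\phi\bigr]\ge\eta c_k\operatorname{Prob}(\mathcal B)-2We^{-\eta q}.$$
Thus $\operatorname{Prob}(\mathcal B)\le(2K/\eta)e^{-\eta^2N/(8K)}$.

The same bound holds for the good samples with $d_k(a(S))<(1-4\eta)c_k$, by the left inequality of (6) and $D\le W$. We take a union bound over $k$ and both tails. With probability at least $1-\delta$, the sample is good and $a=a(S)$ satisfies
$$
|d_k(a)-c_k|\le4\eta c_k\qquad\text{for all }k. \tag{7}
$$

*Step 4: Removing the perturbation.* Shift $a$ by a constant so that all its fractional parts lie in $[0,n/(n+1)]$. This is possible because $n+1$ points on a circle of length one leave a gap of at least $1/(n+1)$. Rounding down now shows that every perturbed maximizer at $a$ is an unperturbed maximizer at $\lfloor a\rfloor$.

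Take a perturbed assignment at $a$ with total load $Nc$. In the unperturbed empirical cost at any $b$, replace each $M_j$ by the average of the $Z_k$ under this assignment. The result is a lower bound that does not depend on $b$, because the total load is $Nc$. It is attained exactly when the assignment uses only members of $I_j(b,\mathbf p)$. It is attained at $\lfloor a\rfloor$, and hence at every SAA solution $b$.

For such $b$, the second function $h$ of Step 1 vanishes on every observation that has no tie at $a$. Thus $\hat{\mathrm E}h\le nW/N$, and (4) gives $\mathrm Eh\le\eta c_{\min}$.

Assign term $j$ to $\tau_j(a,z)$ when this index lies in $I_j(b,\mathbf p)$, and to any member of $I_j(b,\mathbf p)$ otherwise. Averaging over $\xi$ gives an assignment at $b$. Its expected loads are within $\eta c_{\min}$ of the $d_k(a)$. By (7), $b$ is $5\eta$-stationary. ∎

### Proof of Theorem 11

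Let $m_r=(n+1)/2^{r-1}$ and $e_r=\theta c_{\min}m_r$.

*Step 1: Estimates for schedules that move few coordinates.* Condition on the batches before batch $r$, and fix a nonempty $T$. Consider the integrands of $d_a^\pm(T)$, for all $a$ that differ from $a^{r-1}$ in at most $m_r$ coordinates. Choosing the free coordinates and counting the signs of the differences $Z_k-Z_l$ gives
$$\Pi\le2\bigl(2B(n+1)^3\bigr)^{m_r}.$$
Apply Lemma 4 with $\eta=\theta$ and failure probability $\delta/(2R(n+1)^{|T|})$. These probabilities sum to less than $\delta$ over all $T$ and $r$. The additive term in Lemma 4 is at most
$$\frac{3W(m_r+|T|)}{\theta B}\ln\frac{8RB(n+1)^3}\delta\le\theta c_{\min}(m_r+|T|),$$
by the hypothesis on $N$.

So, with probability at least $1-\delta$, the following holds for all such $r$, $T$, and $a$. If $x$ and $x'$ are the true and batch-$r$ values of $d_a^+(T)$, or of $d_a^-(T)$, in either order, then
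$$
x\le(1+\theta)x'+\theta c(T)+e_r. \tag{8}
$$
Assume this event.

*Step 2: Induction.* We show that $a^r$ differs from $a^{r-1}$ in at most $m_r$ coordinates. This is trivial for $r=1$. Suppose it holds for $r$.

Optimality in (2) along $\pm\mathbf 1_T$ gives $\hat d_{a^r}^+(T)\ge(1-\lambda_r)c(T)$ and $\hat d_{a^r}^-(T)\le(1+\lambda_r)c(T)$ on batch $r$. By (8),
$$
d_{a^r}^+(T)\ge(1-\lambda_r-3\theta)c(T)-e_r,\qquad d_{a^r}^-(T)\le(1+\lambda_r+3\theta)c(T)+e_r. \tag{9}
$$
Let $r<R$, and let hats now refer to batch $r+1$. Apply (8) for that batch at $a=a^r$. Using $\lambda_r+3\theta\le1$ and $e_{r+1}=e_r/2$, we obtain
$$
\hat d_{a^r}^+(T)\ge(1-\lambda_r-6\theta)c(T)-2e_r,\qquad\hat d_{a^r}^-(T)\le(1+\lambda_r+6\theta)c(T)+2e_r. \tag{10}
$$

Let $U=\{k:a_k^{r+1}>a_k^r\}$. If a term has a maximizer in $U$ at $a^r$, then all its maximizers at $a^{r+1}$ lie in $U$. Moreover, moving from $a^{r+1}$ along $-\mathbf 1_U$ reduces the penalty at rate $\lambda_{r+1}c(U)$. These two facts and optimality give
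$$\hat d_{a^r}^+(U)\le\hat d_{a^{r+1}}^-(U)\le(1-\lambda_{r+1})c(U).$$
Because $\lambda_{r+1}-\lambda_r=14\theta$, (10) yields $8\theta c(U)\le2e_r$. Hence $|U|\le m_r/4$.

For $U'=\{k:a_k^{r+1}<a_k^r\}$, the same reasoning gives
$$\hat d_{a^r}^-(U')\ge\hat d_{a^{r+1}}^+(U')\ge(1+\lambda_{r+1})c(U'),$$
so $|U'|\le m_r/4$. At most $m_r/2=m_{r+1}$ coordinates move, which completes the induction.

*Step 3: The last round.* We have $m_R<1$, so $e_R\le\theta c(T)$ for nonempty $T$. Also $\lambda_R+4\theta\le\gamma$. By (9) and Lemma 2, $a^R$ is $\gamma$-stationary.

*Step 4: Computation.* Write $|a_k-a_k^{r-1}|=2\max\{a_k,a_k^{r-1}\}-a_k-a_k^{r-1}$, and introduce a variable for each maximum in (2). The result is a linear program of polynomial size whose objective is bounded below. If $a^{r-1}$ is integer, its constraints are differences and bounds with integer right-hand sides. The constraint matrix is totally unimodular, so an integer optimum can be found in polynomial time. ∎

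### Proof of Theorem 12

Here $n\le K\le2n$, so Theorems 10 and 11 give the upper bounds. Because $\delta\le1/8$, Theorem 5 gives the lower bound $\Omega(n/\gamma^2)$ for both quantities. If $\gamma<1/n$, this term dominates $n^2/\gamma$. If $\gamma\ge1/n$, then $\delta<\sqrt\gamma/C_0$, and Theorem 6 with $N=\lfloor n^2/(C_0\gamma)\rfloor$ gives $N_{\rm SAA}=\Omega(n^2/\gamma)$. ∎
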